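# Adaptive Covariates and the Limits of Projection-Based Estimation in the High-Dimensional Cox Model

Claude

*Autonomous unpublished manuscript*

**Summary.** Lasso error bounds for the Cox model hold for predictable covariates, without independence between subjects. We show that root-$n$ estimation of one coefficient does not extend to this setting, even if the rule generating the covariates is known and the information matrix converges. Let $s$ be the number of nonzero nuisance coefficients, and let the information matrix lie within $\delta$ of a known matrix on sparse vectors. We construct a two-stage design with bounded covariates in which every estimator has worst-case error at least of order $\{1+\delta\sqrt D\}/\sqrt n$. Here $D=s\log(ep/s)\to\infty$ and $D\le n^{1-\gamma}$ for a fixed $\gamma>0$. A projection-based estimator attains this rate when $s\le p^{1-\gamma}$, $s^2\log p=o(n)$, and $\delta$ lies between a multiple of $\sqrt{D/n}$ and a small constant. The data-dependent switch between the stages is essential. If the switch is prespecified and $D\le n^{1/4}$, then $\sqrt D$ can be replaced by $D^{3/8}$ in the same family of designs and parameters.

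**Keywords:** Adaptive design; Counting process; High-dimensional nuisance parameters; Minimax lower bound; Optional stopping

## 1 Introduction

In a survival study, exposures may be revised in the light of the failures seen so far. The counting process model of Andersen and Gill (1982) permits this, because covariates need only be predictable. In fixed dimension, the usual inference remains valid when the normalized information stabilizes; see also Lai and Wei (1982). It is natural to ask whether the same is true with many nuisance parameters.

For estimation of the whole vector, predictability suffices. Huang et al. (2013) proved lasso oracle inequalities using only martingale arguments. Zhang, Huang and Sun (2022), hereafter ZHS, extended them to a weighted lasso that leaves the parameter of interest unpenalized. Building on Zhang and Zhang (2014) and Fang et al. (2017), ZHS also proposed a projected score estimator. Their Theorem 3 asserts root-$n$ normality under a finite cumulative baseline hazard, bounded covariates, a compatibility condition and $s\log p=o(\sqrt n)$. Independence of subjects is not among these listed conditions, but their proof uses it. We ask whether any procedure can do without it.

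The closest lower bounds concern adaptive linear regression. Khamaru et al. (2021), Lattimore (2023) and Lin et al. (2023) study how adaptivity inflates the error, by factors that grow with the dimension. Their lower bounds normalize the error by the random Gram matrix, which is not required to be close to a deterministic matrix. Deshpande et al. (2023) obtain root-$n$ inference for certain adaptive high-dimensional designs. Chen et al. (2026) prove sup-norm lower bounds in a different adaptive model, where the signal and noise may be chosen after the design. To our knowledge, none of these results determines how much stability one coefficient requires.

Our results have three main features. First, the lower bound holds for a known rule, a prespecified coefficient and an information matrix that is nearly a multiple of the identity. Second, it is sharp: under the conditions of Corollary 1, root-$n$ estimation is possible if and only if the information is stable to order $(s\log p)^{-1/2}$. Third, it identifies the role of optional stopping. Allowing the first stage to vary in length by a vanishing fraction changes the exponent of the worst-case error.

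Several ideas are borrowed. Choosing a final measurement from earlier noise is a known way to bias least squares (Lattimore and Szepesvári, 2020, Chapter 20). Elder (2016) used error-correcting codes to produce undecided posteriors in adaptive data analysis. Sharp decoding thresholds and stopping according to the posterior are familiar in coding theory (Tillich and Zémor, 2000; Polyanskiy et al., 2011). The proof of Theorem 2 is the standard debiasing argument.

Section 2 gives the model, the estimator and the design. Section 3 states the results, and Section 4 gives examples. Section 5 contains concluding remarks. The proofs are in the Appendix.

## 2 Model and method

### 2.1 Model

Let $N_1,\dots,N_n$ be counting processes on $[0,\tau]$ whose compensators, for a common filtration, satisfy
$$
d\Lambda_i(t)=Y_i(t)\exp\{\beta_0X_i(t)+\eta_0^{\rm T}Z_i(t)\}\,d\Lambda_0(t).\tag{2.1}
$$
The at-risk indicator $Y_i$ and the covariate $V_i=(X_i,Z_i^{\rm T})^{\rm T}\in\mathbb R^p$ are predictable. The parameter of interest $\beta_0$ is scalar. Write $\theta_0=(\beta_0,\eta_0^{\rm T})^{\rm T}$ and $q=p-1$. Let $\ell$ be the negative log-partial likelihood divided by $n$, with gradient $\dot\ell$ and Hessian $\ddot\ell$.

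For a symmetric matrix $M$, put
$$
\|M\|_{(r)}=\max\{|b^{\rm T}Mb|:\|b\|_2=1,\ \|b\|_0\le r\}.
$$
This is the operator norm when $r\ge p$. Given $1\le s\le q$, write $D_r=r\log(ep/r)$ and $D=D_s$. Throughout, $\gamma\in(0,1)$ is fixed, while $s$, $p$ and $\delta$ may depend on $n$. The letters $c$ and $C$ denote positive constants free of $n,s,p,\delta$.

### 2.2 Projection-based estimator

Let $\Sigma$ be a known nonrandom matrix and $w=\Sigma^{-1}e_1$. Up to scale, $w^{\rm T}\dot\ell$ is the projected score $\dot\ell_\beta-h_0^{\rm T}\dot\ell_\eta$, where $h_0=\Sigma_{22}^{-1}\Sigma_{21}$. With $K$ a bound on the covariates, define
$$
\tilde\theta\in\arg\min_\theta\{\ell(\theta)+\lambda\|\theta\|_1\},\quad \lambda=8K\sqrt{\log p/n},\qquad \hat\beta=\tilde\beta-w^{\rm T}\dot\ell(\tilde\theta).\tag{2.2}
$$

### 2.3 A two-stage design

Take $\Lambda_0(t)=t$, $\tau=1$ and $n=8m$. For other $n$, leave out at most seven subjects. Arrange the subjects in pairs. When one fails, its partner is censored. Observation ends at the $2m$th failure or at $\tau$, whichever comes first.

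Let $t_k$ be the $k$th failure time, with $t_0=0$. On $(t_{k-1},t_k]$, the two members of each remaining pair receive covariates $U_k$ and $-U_k$.

**Stage 1.** For $k\le T$, set $U_k=(0,\varepsilon_k^{\rm T})^{\rm T}$, where the $\varepsilon_k$ are independent and uniform on $\{-1,1\}^q$.

**Stage 2.** For $T<k\le 2m$, set $U_k=(1,v^{\rm T})^{\rm T}$.

Here $T\in[m,3m/2]$ is a stopping index, and $v$ is a function of the Stage 1 data with $\|v\|_2\le\delta\le1$. We call this a *$\delta$-design*. Its covariates are predictable and bounded by one. The rules $T$ and $v$ do not involve $\theta_0$. Estimators may use these rules, the baseline hazard and all the data.

We study these designs on the parameter set
$$
\Theta_n=\{(\beta,\eta):|\beta|\le (D/n)^{1/4},\ \|\eta\|_0\le s,\ \|\eta\|_2\le 23\sqrt{D/n}\}.
$$

## 3 Theoretical results

### 3.1 Lower bound

**Theorem 1.** *Suppose that $D\to\infty$, $D\le n^{1-\gamma}$ and $0\le\delta\le1$. Fix $\alpha\in(0,1/2)$. For all large $n$ there is a $\delta$-design with $m\le T\le m(1+C/\sqrt D)$ and the following properties.*

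*(i) For every $\theta_0\in\Theta_n$, with probability at least $1-1/D$,*
$$
\|\ddot\ell(\theta_0)-I_p/8\|_{(r)}\le\delta/2+C\sqrt{D_r/n}\quad\text{for all }s\le r\le p\text{ with }D_r\le n.\tag{3.1}
$$

*(ii) Every estimator $\check\beta$ satisfies*
$$
\sup_{\theta_0\in\Theta_n}P_{\theta_0}\Big\{|\check\beta-\beta_0|\ge c\,\frac{1+\delta\sqrt D}{\sqrt n}\Big\}\ge\frac12-\alpha .\tag{3.2}
$$

The term $\sqrt{D_r/n}$ in (3.1) is the usual sampling fluctuation for independent covariates.

The construction puts a uniform prior for $\eta_0$ on a code. Stage 1 stops when one codeword first reaches posterior probability $1/2$, and $v$ points towards that codeword. Stage 2 then measures only $\beta_0+v^{\rm T}\eta_0$, so the uncertainty about the codeword passes to $\beta_0$. The main work is to show that this happens at an almost deterministic time, which keeps the information stable.

### 3.2 Matching upper bound

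We use the following conditions.

(A.1) $\Lambda_0(\tau)<\infty$, $N_i(\tau)\le1$, $\|V_i(t)\|_\infty\le K$ and $\|\eta_0\|_0\le s$.

(A.2) The smallest eigenvalue of $\Sigma$ is at least $1/K$, and $\|w\|_1\le K$.

(A.3) With probability at least $1-1/D$, $\|\ddot\ell(\theta_0)-\Sigma\|_{(2s+2)}\le\delta$.

**Theorem 2.** *Suppose that (A.1)–(A.3) hold in model (2.1), $p\to\infty$, $s^2\log p=o(n)$ and $\delta\le1/(50K)$. Then, uniformly over such models,*
$$
\hat\beta-\beta_0=O_P\Big(\frac1{\sqrt n}+\delta\sqrt{\frac{s\log p}n}+\frac{s\log p}n\Big).
$$

**Corollary 1.** *Let $\Sigma=I_p/8$ and $K=8$. Suppose that $p\to\infty$, $s\le p^{1-\gamma}$, $s^2\log p=o(n)$ and $D\le n^{1-\gamma}$. If $C_0\sqrt{D/n}\le\delta\le1/400$ for a large enough constant $C_0$, then the minimax rate in probability for $\beta_0$ under (A.1)–(A.3) is*
$$
\frac{1+\delta\sqrt{s\log p}}{\sqrt n}.
$$

Indeed, here $D\asymp s\log p$ and $D_{2s+2}\le4D$. Thus (3.1) implies (A.3), and the last term in Theorem 2 is bounded by a multiple of the second.

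### 3.3 Prespecified switching

For a $\delta$-design, let
$$
\mathcal R(T,v)=\inf_{\check\beta}\sup_{\theta_0\in\Theta_n}\{nE_{\theta_0}(\check\beta-\beta_0)^2\}^{1/2}.
$$
Theorem 1 gives a design with $\mathcal R(T,v)\ge c\delta D^{1/2}$ and $T/m\to1$.

**Theorem 3.** *Suppose that $D\to\infty$ and $D\le n^{1/4}$. For large $n$, the following hold.*

*(i) If $T$ and $v$ are nonrandom, then $\mathcal R(T,v)\le C$.*

*(ii) If $T$ is nonrandom, then $\mathcal R(T,v)\le C(1+\delta D^{3/8})$ for every rule $v$.*

*(iii) If also $\log(ep/s)\le s^2$, then $\mathcal R(T,v)\ge c\delta D^{1/3}$ for some nonrandom $T$ and some rule $v$.*

Part (ii) requires no smoothness or stability of the rule $v$.

## 4 Examples

**Example 1 (one nonzero nuisance coefficient).** Take $s=1$, $p=\lfloor\sqrt n\rfloor$ and $\delta=D^{-1/4}$. By (3.1), the whole Hessian converges to $I_p/8$ in operator norm. Conditions (C.1)–(C.3) of ZHS therefore hold with probability tending to one, and their sparsity condition holds too. Yet every estimator has worst-case error at least of order $(\log n)^{1/4}/\sqrt n$. So their root-$n$ conclusion cannot be extended to general predictable covariates by any method.

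**Example 2 (one coefficient is as hard as all).** In Corollary 1, let $\delta$ be a small constant. The optimal rate for $\beta_0$ is $\sqrt{s\log p/n}$, which is the lasso's Euclidean error rate for the entire vector. Theorem 1 also applies without sparsity. For $s=p-1\to\infty$ and $p\le n^{1-\gamma}$, it gives the lower bound $c\delta\sqrt{p/n}$, although every eigenvalue of the Hessian is within $\delta$ of $1/8$ with high probability.

**Example 3 (the sparsity condition).** In Corollary 1, take $\delta=C_0\sqrt{D/n}$, so that the Hessian is as stable as under independent sampling. The optimal rate is $n^{-1/2}+s\log p/n$. Hence $s\log p=O(\sqrt n)$ is necessary for root-$n$ estimation even though the design is known. For independent observations in linear regression, this barrier arises when the design covariance is unknown (Cai and Guo, 2017). It disappears for a known standard Gaussian design (Javanmard and Montanari, 2018).

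## 5 Concluding remarks

We have determined how stable the information must be for root-$n$ estimation of one Cox coefficient with predictable covariates. In the range of Corollary 1, the remainder in the usual projection argument is the minimax error. Our design is a worst-case construction in which each stage alone is singular. It says nothing against inference with independent subjects.

Two questions remain. First, for a prespecified switch we have only placed the worst-case exponent between $1/3$ and $3/8$. Second, the estimator in Theorem 3(ii) comes from a minimax argument, and we have no efficient algorithm for it.

## 6 Appendix

### Preliminaries

We let the design run to its $2m$th failure, even beyond time one. This only adds data, so it is harmless for lower bounds. The total intensity is at least $4m$, so $P(t_{2m}>1)\le e^{-cn}$. The extension is therefore also harmless for (3.1) and for the risks of bounded estimators.

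In Stage 1, let $W_k$ be the nuisance covariate of the $k$th failing subject, and let $G_k=(n-2k+2)(t_k-t_{k-1})$. Given the past and $u=\eta^{\rm T}\varepsilon_k$, the variable $G_k$ is exponential with rate $\cosh u$. Independently of it, $W_k=\pm\varepsilon_k$ with probabilities $e^{\pm u}/(2\cosh u)$.

Thus Stage 1 observes the first $T$ terms of an i.i.d. sequence $O_k=(W_k,G_k)$ with law $P_\eta$, where
$$
L_\eta=\frac{dP_\eta}{dP_0}=\exp\big[\eta^{\rm T}W-\{\cosh(\eta^{\rm T}W)-1\}G\big].
$$
Under $P_0$, $W$ is uniform and $G$ is an independent standard exponential. The other Stage 1 data do not enter the likelihood. Given Stage 1, the law of Stage 2 depends only on $\psi=\beta+v^{\rm T}\eta$.

We also use the product family $\bar P_\eta$, with density $\bar L_\eta=e^{\eta^{\rm T}W}/\prod_j\cosh\eta_j$ relative to $P_0$. Write $h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

**Lemma 1.** *Let $\|\eta\|_2,\|\eta'\|_2\le a\le1/5$. Both families satisfy:*

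*(a) ${\rm KL}(P_\eta,P_0)\le a^2$, and $E_\eta|\log L_{\eta'}|^r\le C_ra^r$ for each $r\ge1$;*

*(b) $E_0\sqrt{L_\eta L_{\eta'}}\le e^{-a^2/64}$ if $\|\eta-\eta'\|_2^2\ge a^2/2$.*

*Moreover, $h^2(P_\eta,\bar P_\eta)\le Ca^4$.*

*Proof.* Put $u=\eta^{\rm T}W$ and $u'=\eta'^{\rm T}W$. Under $P_\eta$, $W$ has density $1+\tanh u\le2$ relative to the uniform law, and $G$ is conditionally dominated by a standard exponential. Sub-Gaussianity of Rademacher sums gives the moment bound. Also ${\rm KL}\le E_\eta u=E_0(u\tanh u)\le a^2$.

Since $|\tanh u-u|\le|u|^3/3$, the $L^2(P_0)$ norm of $\tanh u-u$ is at most $2a^3$. Using the marginal law of $W$,
$$
h^2(P_\eta,P_{\eta'})\ge\tfrac18E_0(\tanh u-\tanh u')^2\ge\tfrac18(a/\sqrt2-4a^3)^2\ge a^2/32 .
$$
This gives (b).

Under $\bar P_\eta$, the $W_j$ are independent signs with means $\tanh\eta_j$, which gives (a). Part (b) follows from $(\log\cosh)''\ge1/2$ on $[-a,a]$.

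Finally, $\log(L_\eta/\bar L_\eta)=\sum_j\log\cosh\eta_j-(\cosh u-1)G$ has second moment $O(a^4)$ under both laws. Apply $(\sqrt x-\sqrt y)^2\le(x+y)\log^2(x/y)/4$. $\square$

**Lemma 2.** *Let $Q\ge2$ be a power of two and $R=s\log Q$. There is a set $\mathcal C$ of $s$-sparse unit vectors in $\mathbb R^{sQ/2}$ such that $R/6\le\log|\mathcal C|\le R$, distinct members have inner product at most $3/4$, and a group of signed permutations acts transitively on $\mathcal C$.*

*Proof.* Identify $\mathbb F_2^{\log_2Q}$ with the signed basis vectors of $\mathbb R^{Q/2}$, using the first bit for the sign. Map a word of $s$ such symbols to their concatenation divided by $\sqrt s$. Translation of words acts by signed permutations.

Take a maximal subspace whose nonzero words have more than $s/4$ nonzero symbols. Its image has the required inner products and symmetry. By maximality, Hamming balls of radius $s/4$ about its words cover all $Q^s$ words. Each ball contains at most $2^{0.82s}(Q-1)^{s/4}\le Q^{5s/6}$ words, which gives the size bound. $\square$

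Let $x$ be uniform on $\mathcal C$, and let $O_1,O_2,\dots$ be i.i.d. from $P_{ax}$ given $x$. Let $\pi_k$ be the posterior on $\mathcal C$ after $k$ observations, and let $\pi_k^*$ be its largest mass.

**Lemma 3.** *Suppose that $R\to\infty$ and $R\le n^{1-\gamma}$, and fix $\alpha\in(0,1/10]$. For either family and large $n$, there are $a$ with $R/7\le ma^2\le64R$ and an integer $l\le C_\alpha m/\sqrt R$ such that:*

*(a) the index $T=\min\{k\ge m:\pi_k^*\ge1/2\}\wedge(m+l)$ satisfies*
$$
P(1/2\le\pi_T^*\le1/2+\alpha)\ge1-\alpha;
$$

*(b) some nonrandom $k\in[m,m+2l]$ satisfies $P(1/4\le\pi_k^*\le3/4)\ge c/\sqrt R$.*

*Proof.* Consider $a\le8\sqrt{R/m}=o(1)$.

*Step 1: concentration.* For a distribution $\pi$ on $\mathcal C$, put $L_\pi=\sum_{x'}\pi(x')L_{ax'}$ and $\Delta=\log(L_{ax}/L_\pi)$. Lemma 1(a), the triangle inequality and convexity give
$$
E_0(\sqrt{L_{ax}}-\sqrt{L_\pi})^2\le4a^2.\tag{6.1}
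$$
By Jensen's inequality, $\Delta_+\le\sum_{x'}\pi(x')|\log(L_{ax}/L_{ax'})|$. Also $\Delta_-\le2(\sqrt{L_\pi/L_{ax}}-1)_+$. Hence
$$
E_{ax}\Delta_+^r\le C_ra^r,\qquad E_{ax}\Delta^2\le Ca^2.\tag{6.2}
$$

Let $S=-\log\pi_m(x)$. Deleting one observation changes $S$ by such a $\Delta$, with $\pi$ the posterior from the other observations. The Efron–Stein inequality gives ${\rm Var}(S\mid x)\le Cma^2$. By transitivity, the conditional law of $S$ does not depend on $x$. Therefore ${\rm Var}(S)\le CR$.

*Step 2: choice of $a$.* The conditional entropy $H(a)=ES$ is continuous in $a$. Mutual information is at most the average divergence from $P_0^{\otimes m}$, so
$$
H(a)\ge R/6-ma^2 .
$$
The inequality $\sum z_j\le(\sum\sqrt{z_j})^2$, Jensen's inequality and Lemma 1(b) give
$$
H(a)\le2\log(1+e^{R-ma^2/64}).
$$
For any fixed $M$ and large $n$, we can therefore choose $a\le8\sqrt{R/m}$ with $H(a)=M\sqrt R$. The first bound then gives $ma^2\ge R/7$. Take $M$ so large that Chebyshev's inequality yields
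$$
P(M\sqrt R/2\le S\le2M\sqrt R)\ge1-\alpha/8.\tag{6.3}
$$

*Step 3: crossing.* Given the data, a posterior mode equals $x$ with probability $\pi_m^*$. Thus (6.3) gives
$$
P(\pi_m^*\ge1/2)\le2P\{\pi_m(x)\ge1/2\}\le\alpha/4 .
$$

The list $\{x':\pi_m(x')\ge e^{-2M\sqrt R}\}$ has at most $e^{2M\sqrt R}$ members. By (6.3), it contains $x$ with probability at least $1-\alpha/8$. Put $l=\lceil192M\sqrt R/a^2\rceil$, and select from the list by maximum likelihood using the next $l$ observations. By Lemma 1(b) and a union bound, the error probability is at most $\alpha/8+e^{-M\sqrt R}$. The Bayes error $E(1-\pi^*_{m+l})$ is no larger, so
$$
P(\pi_{m+l}^*<1/2)\le\alpha/4+o(1).
$$

It remains to control the overshoot. On $\{T>m,\ \pi_T^*>1/2+\alpha\}$, the mode equals $x$ with conditional probability at least $1/2$. In that case $\log\pi_k(x)$ has increased by at least $\log(1+2\alpha)$ in one step. By (6.2), the overshoot event has probability at most
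$$
2lC_r\{a/\log(1+2\alpha)\}^r,
$$
which tends to zero for $r>2/\gamma$. This proves (a).

*Step 4: duration.* Let $\hat x$ be a mode at time $T$. The process $\pi_{T+j}(\hat x)$ is a martingale. By (6.1) and $|y-z|\le2|\sqrt y-\sqrt z|$ on $[0,1]$, its increments have conditional variance at most $16a^2$.

Put $l'=\lfloor a^{-2}/2000\rfloor\le l$. On the event in (a), Chebyshev's inequality shows that, for each $j\le l'$, $\pi_{T+j}(\hat x)\in[1/4,3/4]$ with conditional probability at least $1/2$. Then $\pi^*_{T+j}\in[1/4,3/4]$ as well. Hence
$$
\sum_{k=m}^{m+2l}P(1/4\le\pi_k^*\le3/4)\ge0.45\,l'.
$$
Since $l'/l\ge c/\sqrt R$, part (b) follows. $\square$

### Proof of Theorem 1

Let $Q$ be the largest power of two not exceeding $2q/s$. Then $cD\le R\le D$, and $\mathcal C$ embeds in $\mathbb R^q$. Apply Lemma 3 with $\alpha'=\alpha/5$.

*Step 1: the design.* If $l>\delta m$, then $\delta\sqrt D\le C$, and we take $T=m$ and $v=0$. For $\eta=0$, the divergence between the laws with $\beta=b$ and $\beta=0$ is at most $mb^2$, by the calculation in Lemma 1(a) in dimension one. Pinsker's inequality, with $b$ a small multiple of $n^{-1/2}$, proves (3.2) in this case.

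If $l\le\delta m$, take $T$ from Lemma 3(a) and $v=\delta\hat x$, where $\hat x$ is a mode of $\pi_T$. In both cases $m\le T\le m+l_0$ for a nonrandom $l_0\le\min(l,\delta m)$.

*Step 2: the risk when $l\le\delta m$.* Let $\eta=ax$. Independently, let $\beta$ be uniform on $[-B,B]$, where $B=(D/n)^{1/4}$. This prior is supported on $\Theta_n$.

Reveal $\psi$ to the statistician, which makes Stage 2 redundant. The event $|\psi|\le B-a$ has probability $1-a/B\to1$. On it, the conditional density of $\psi$ equals $1/(2B)$ for every $x$. The posterior of $x$ is therefore still $\pi_T$.

If $x=\hat x$, then $\beta=\psi-\delta a$. Otherwise $\beta\ge\psi-3\delta a/4$. So any estimator has error at least $\delta a/8$ with conditional probability at least $\min(\pi_T^*,1-\pi_T^*)$. By Lemma 3(a), the unconditional probability is at least
$$
(1/2-\alpha')\{1-\alpha'-o(1)\}\ge1/2-\alpha .
$$
Finally, $a\asymp\sqrt{D/n}$, and $\delta\ge l/m\ge c/\sqrt D$ by the definition of $l$. This proves (3.2).

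*Step 3: the Hessian.* For any $\theta_0\in\Theta_n$, the balanced risk sets give
$$
\ddot\ell(\theta_0)=\frac1n\sum_{k=1}^{2m}{\rm sech}^2(\theta_0^{\rm T}U_k)\,U_kU_k^{\rm T}.
$$
The Stage 2 part differs from $e_1e_1^{\rm T}/8$ in operator norm by at most
$$
(\delta+\delta^2)/8+l_0/n+\psi^2/8\le3\delta/8+C\sqrt{D/n}.
$$

The Stage 1 part lies, in the positive semidefinite order, between the corresponding i.i.d. sums with $m$ and $m+l_0$ terms. For a unit vector $b$, the variable ${\rm sech}^2(\eta_0^{\rm T}\varepsilon)(b^{\rm T}\varepsilon)^2$ has bounded sub-exponential norm and mean in $[1-3\|\eta_0\|_2^2,1]$.

Apply Bernstein's inequality on $1/4$-nets of the unit spheres of all supports of size at most $r$. These nets have at most $e^{CD_r}$ points in total. Except with probability $Ce^{-D_r}$, the Stage 1 part is within $\delta/8+C\sqrt{D_r/n}$ of ${\rm diag}(0,I_q)/8$ in $\|\cdot\|_{(r)}$. Since $D_r\ge\max(r,D)$, the exceptional probabilities sum to at most $Ce^{-D/2}$. This proves (3.1). $\square$

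### Proof of Theorem 2

Put $b=\tilde\theta-\theta_0$, $r=s+1$ and $\nu(z)=\|z\|_2+\|z\|_1/\sqrt r$. Sorting the entries of $z$ into groups of $r$ writes it as a sum of $r$-sparse vectors whose Euclidean norms total at most $\nu(z)$. So, on the event in (A.3),
$$
|z^{\rm T}\{\ddot\ell(\theta_0)-\Sigma\}z'|\le\delta\,\nu(z)\nu(z').\tag{6.4}
$$
Let $S_0$ be the support of $\theta_0$. On the cone $\|z_{S_0^c}\|_1\le3\|z_{S_0}\|_1$ we have $\nu(z)\le5\|z\|_2$. Hence $z^{\rm T}\ddot\ell(\theta_0)z\ge\|z\|_2^2/(2K)$ on this cone.

We use Lemmas 3.1–3.3 and Theorem 3.1 of Huang et al. (2013), which allow predictable covariates. Under (A.1), they give $\|\dot\ell(\theta_0)\|_\infty\le\lambda/2$ with probability at least $1-2/p$. On that event, given the preceding cone bound and $s\lambda\to0$, the error $b$ lies in the cone and
$$
\sup_{0\le t\le1}b^{\rm T}\ddot\ell(\theta_0+tb)b\le Cs\lambda^2 .
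$$
In particular, $\nu(b)\le C\sqrt s\lambda$.

The third derivative of $\ell$ in the directions $(w,b,b)$ is an integral of third central moments over risk sets. Its absolute value is at most $2K\|w\|_1b^{\rm T}\ddot\ell b$. Taylor's formula and $\Sigma w=e_1$ therefore give
$$
\hat\beta-\beta_0=-w^{\rm T}\dot\ell(\theta_0)-w^{\rm T}\{\ddot\ell(\theta_0)-\Sigma\}b+O(s\lambda^2).
$$
The first term is a martingale integral with second moment at most $4K^4/n$. By (6.4), the second is $O(\delta\sqrt s\lambda)$. $\square$

### Proof of Theorem 3

The upper bound rests on the following lemma, in which $\|\cdot\|_F$ is the Frobenius norm.

**Lemma 4.** *Let $D\le n^{1/4}$, and let $T\in[m,3m/2]$ be nonrandom. For large $n$ and every prior on $\{\|\eta\|_0\le s,\ \|\eta\|_2\le a\}$, where $a=23\sqrt{D/n}$,*
$$
E\|{\rm Cov}(\eta\mid O_1,\dots,O_T)\|_F^2\le CD^{3/2}/n^2 .
$$

*Proof. Step 1: Gaussian observations.* First replace each $O_k$ by an observation from $N(\eta,I_q)$. A sufficient statistic is $y=z+\xi$, where $z=\sqrt T\eta$ and $\xi\sim N(0,I_q)$.

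Let $\mu(y)$ and $A(y)$ be the posterior mean and covariance of $z$, so that $\nabla\mu=A$. Put $F=\|\mu(y)-z\|_2^2\le CD$. Let $\hat z(y)$ be soft thresholding at $t=\sqrt{2\log(ep/s)}$, and put $g=\hat z(y)-z$. Taking derivatives in $y$ at fixed $z$,
$$
E\|g\|_2^2\le s(1+t^2)+qe^{-t^2/2}\le CD,\qquad E\,{\rm tr}\{(\nabla g)^2\}\le s+qe^{-t^2/2}\le2s .
$$

We have $\nabla F=2A(\mu-z)$ and $E(\mu-z\mid y)=0$. Together with Gaussian integration by parts, these give
$$
2E\,{\rm tr}A^2=E(g^{\rm T}\nabla F)=E\{F(\xi^{\rm T}g-{\rm div}\,g)\}.
$$
For Lipschitz $g$, the second-order Stein identity (Bellec and Zhang, 2021) states that
$$
E(\xi^{\rm T}g-{\rm div}\,g)^2=E\|g\|_2^2+E\,{\rm tr}\{(\nabla g)^2\}.
$$
The Cauchy–Schwarz inequality yields $E\,{\rm tr}A^2\le CD^{3/2}$. Dividing by $T^2$ proves the Gaussian version.

*Step 2: Lindeberg replacement.* We exchange the observations one at a time. Note that $\|\eta\|_1\le\sqrt s\,a\to0$. For either type of observation, the likelihood ratio therefore has the form
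$$
L_\eta=1+\eta^{\rm T}\zeta+\rho_\eta,\qquad E_0\zeta\zeta^{\rm T}=I_q .
$$
Here $\eta^{\rm T}\zeta=O(a)$, $\rho_\eta=O(a^2)$ and $1/L_\eta=O(1)$ in every fixed $L^r$ norm under the null law. For the Cox observation, $\zeta=W$, and these bounds follow by expanding the exponential.

Let $\pi$ be the posterior from the other $T-1$ observations, with mean $\bar\eta$. Then
$$
\|{\rm Cov}_\pi(\eta)\|_F^2=\int f\,d\pi^{\otimes4},\qquad f=\tfrac14\{(\eta_1-\eta_2)^{\rm T}(\eta_3-\eta_4)\}^2\le4a^4 .
$$
The remaining observation has predictive density $L_\pi=\int L_\eta\,d\pi$. It multiplies $\pi$ by $1+d_\eta$, where $d_\eta=L_\eta/L_\pi-1$.

We have $E_0(L_\pi d_\eta)=0$, and $1/L_\pi=O(1)$ in $L^r$ by Jensen's inequality. Hölder's inequality then gives
$$
E_0\Big\{L_\pi\prod_{i=1}^4(1+d_{\eta_i})\Big\}=1+\sum_{i<j}(\eta_i-\bar\eta)^{\rm T}(\eta_j-\bar\eta)+O(a^3)
$$
for both types of observation. Each exchange thus changes the expected squared norm by $O(a^7)$. The total change is $O(na^7)=O(D^{7/2}n^{-5/2})$, which is $O(D^{3/2}/n^2)$ because $D\le n^{1/4}$. $\square$

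We now prove the theorem. In Stage 2, the signs of the failing subjects are conditionally i.i.d. with mean $\tanh\psi$. There are at least $m/2$ of them, and $|\psi|\le1$ for large $n$. Truncating and inverting their average gives a bounded $\hat\psi$ with mean squared error $O(1/n)$. For the upper bounds, it remains to estimate $v^{\rm T}\eta$.

*Part (i).* We have
$$
E_\eta(v^{\rm T}W)=E_0\{v^{\rm T}W\tanh(\eta^{\rm T}W)\}=v^{\rm T}\eta+O(\|\eta\|_2^3),
$$
and $E_\eta(v^{\rm T}W)^2\le2$. The Stage 1 average of $v^{\rm T}W_k$, truncated to $[-1,1]$, has mean squared error $O(1/n)$.

*Part (ii).* The vector $v$ is a function of the Stage 1 data. By Lemma 4, under any prior the Bayes risk for $v^{\rm T}\eta$ is
$$
E\{v^{\rm T}{\rm Cov}(\eta\mid O_1,\dots,O_T)v\}\le C\delta^2D^{3/4}/n .
$$
On each finite set of values of $\eta$, the minimax theorem gives an estimator with values in $[-1,1]$ and maximum risk at most twice this bound.

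For each $\eta$, the estimators satisfying that risk bound form a closed, bounded, convex subset of $L^2$ of the null law. This set is weakly compact. The finite intersection property gives one estimator that works for all $\eta$. Subtracting it from $\hat\psi$ proves (ii).

*Part (iii).* With $Q$ as in the proof of Theorem 1, put
$$
s'=\lfloor s^{2/3}(\log Q)^{-1/3}\rfloor\ge1,\qquad J=\lfloor s/s'\rfloor,\qquad R'=s'\log Q .
$$
Then $R'\asymp D^{2/3}$ and $J\asymp\sqrt{R'}$.

Apply Lemma 3(b) to the product family with sparsity $s'$. This gives an amplitude $a'\asymp D^{1/3}/\sqrt n$ and a nonrandom index $T$. Let $\eta=a'(x_1,\dots,x_J)$, where the $x_j$ are independent codewords on disjoint coordinates. Give $\beta$ the same uniform prior as before. The resulting prior is supported on $\Theta_n$.

Under the product family, the $J$ groups are independent. With probability at least $1-(1-c/\sqrt{R'})^J\ge c'$, some group has largest posterior mass in $[1/4,3/4]$. Let $v$ be $\delta$ times a mode of the first such group, and let $v=0$ if there is none. The argument in Step 2 of Theorem 1 shows that every estimator has error at least $\delta a'/8$ with probability at least $c'/4-o(1)$.

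By Lemma 1, returning from the product family to the Cox observations changes this probability by at most $C\sqrt T\|\eta\|_2^2=O(D/\sqrt n)=o(1)$. This proves (iii). $\square$
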